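# Sharp Thresholds in the Value of Information Determine the Power of Adaptivity in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

To identify an $\varepsilon$-best arm in an action set $\mathcal X\subset\mathbb R^d$ at constant confidence, a fixed design needs about $w(\mathcal X)^2/\varepsilon^2$ samples, where $w(\mathcal X)$ is a Gaussian width. Maiti, Xu and Jamieson (2026) showed that adaptive sampling saves only logarithmic factors on several classical sets, but a polynomial factor on a union of Euclidean balls. They asked which intrinsic property of $\mathcal X$ separates these behaviors.

We show that the property is a *sharp threshold in the value of information*. Put a Gaussian prior on the reward vector and consider the expected benefit of learning it exactly. The sharpness of $\mathcal X$ is the largest $n$ for which widening some prior by the factor $1+1/n$ doubles this benefit, negligible benefits aside. For every action set and every adaptive algorithm, the saving over fixed designs is at most of the order of the cube of the sharpness.

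We then prove a converse for the family that $\mathcal X$ generates by combining tasks, imposing a budget and changing features. The largest saving in this family is polylogarithmic exactly when the sharpness is polylogarithmic, and polynomial exactly when the sharpness is polynomial.

Finally, a polytope with $M$ edge directions has sharpness $O(\log(Md))$. This determines the adaptive minimax sample complexity, up to polylogarithmic factors, for all $\ell_p$ balls, zonoids and polymatroids with arbitrary linear features.

## 1 Introduction

An experimenter can plan every measurement in advance or let each outcome guide the next. The first option is easier to run, so one would like to know beforehand whether the second can be much cheaper. In a linear model, the answer depends only on the geometry of the available actions.

We study this choice for $\varepsilon$-best arm identification. A compact set $\mathcal X$ spans $\mathbb R^d$, with $d\ge2$. Pulling $x_t\in\mathcal X$ returns $\langle x_t,\theta\rangle$ plus independent standard Gaussian noise. An algorithm is $(\varepsilon,\delta)$-PAC if, for every $\theta\in\mathbb R^d$, its output $\hat x\in\mathcal X$ satisfies $\max_{x\in\mathcal X}\langle x-\hat x,\theta\rangle\le\varepsilon$ with probability at least $1-\delta$.

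Maiti, Xu and Jamieson (2026) proved that the optimal sample complexity of fixed designs is $\Theta((w(\mathcal X)^2+d\log(1/\delta))/\varepsilon^2)$. Using lower bounds tailored to each set, they showed that adaptivity saves at most logarithmic factors on the ball, hypercubes, $m$-sets and multi-task multi-armed bandits (MAB). They also constructed a union of balls on which it saves a polynomial factor. Their first open question asks for the general rule:

> *Which intrinsic property of an action set decides whether adaptivity is worth only logarithmic factors or a polynomial factor?*

### 1.1 Notations

The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The best reward and the range of rewards are
$$h(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \operatorname{osc}(\theta)=h(\theta)+h(-\theta).$$
A subscript indicates the set when needed. Note that $\operatorname{osc}$ is a seminorm. For a distribution $\lambda$ on $\mathcal X$, let $A(\lambda)=\mathbb E_{x\sim\lambda}[xx^\top]$. The width is
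$$w(\mathcal X)=\inf_{\lambda:\,A(\lambda)\succ0}\ \mathbb E_{\zeta\sim\mathcal N(0,A(\lambda)^{-1})}\,h(\zeta).$$
It satisfies $c\sqrt d\le w(\mathcal X)\le d$ (Maiti et al., 2026, Proposition 4 and its proof).

The *gain* of an $(\varepsilon,1/20)$-PAC algorithm with at most $T$ samples is $w(\mathcal X)^2/(\varepsilon^2T)$. Let $\operatorname{gain}(\mathcal X)$ be the supremum over all such algorithms and all $\varepsilon\in(0,1]$. Up to constants, this is the factor that adaptivity saves over fixed designs. In particular, $\operatorname{gain}(\mathcal X)\ge c$.

For $\mu\in\mathbb R^d$ and a centered, possibly degenerate, Gaussian vector $\xi$, define
$$V(s)=\mathbb E\,h(\mu+s\xi)-h(\mu)\quad(s\ge0),\qquad R=\operatorname{osc}(\mu)+\mathbb E\operatorname{osc}(\xi).$$
Under the prior $\theta=\mu+s\xi$, the number $V(s)$ is the *value of perfect information*: the expected regret of the arm that is best a priori. The number $R$ is the scale of the rewards.

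**Definition (sharpness).** For an integer $k\ge2$, let $S_k(\mathcal X)$ be the supremum of the real numbers $n\ge1$ such that some pair $(\mu,\xi)$ with $R>0$ satisfies
$$V(1+1/n)\ \ge\ 2V(1)+R/k.\tag{1}$$
If there is no such $n$, set $S_k(\mathcal X)=1$.

The term $R/k$ excludes thresholds of negligible height. The definition involves no algorithms or designs.

**Definition (budgeted multi-task sets).** Take any number $m$ of tasks and put $Q=(\operatorname{conv}\mathcal X)^m$. Take an affine function $\operatorname{cost}$ whose minimum on $Q$ is $0$ and whose maximum is at most $k$. Let $\mathcal B_k(\mathcal X)$ consist of all sets
$$\mathcal Y=L(P),\qquad P=\{x\in Q:\operatorname{cost}(x)\le1\},$$
where $L$ is linear and $\mathcal Y$ spans a target space of dimension at least two. Define
$$G_k(\mathcal X)=\sup_{\mathcal Y\in\mathcal B_k(\mathcal X)}\operatorname{gain}(\mathcal Y).$$

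Thus one solves several tasks jointly, under a budget of at least a $1/k$ fraction of the largest cost, with any linear features. Many standard action sets arise this way. Copies of a segment give the hypercube, and a budget turns it into the convex hull of the subsets of bounded size. Copies of a simplex give the convex hull of the multi-task MAB.

### 1.2 Our Contributions and Techniques

We first prove that every action set satisfies
$$\operatorname{gain}(\mathcal X)\le C\,S_d(\mathcal X)^3.$$
We run the algorithm under the Gaussian prior associated with an optimal design. If it uses few samples, the posterior is nearly as wide as the prior. If it succeeds, further information is nevertheless almost worthless. Slightly widening this posterior must then make information valuable, which is a sharp threshold.

Our main result is a two-sided comparison, valid for every $\mathcal X$ and $k$:
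$$G_k(\mathcal X)\ge\frac{c\,S_k(\mathcal X)^{1/4}}{\log(2S_k(\mathcal X))},\qquad \min\{G_k(\mathcal X),k\}\le C\,S_{k^2}(\mathcal X)^3\log k.$$
For $k$ polynomial in $d$, sharpness therefore decides between polylogarithmic and polynomial gains. The upper bound replaces the budget by a fixed price. The lower bound builds an almost exact union of balls out of any sharp threshold. In this sense the example of Maiti et al. is universal: it can be assembled from copies of *any* set with a polynomial gain.

We also give a simple test for small sharpness. For a polytope, the heat equation expresses $V'$ and $V''$ as sums over edge directions. Comparing these sums shows that the sharpness is at most logarithmic in the number of directions. This one argument covers all the logarithmic examples of Maiti et al., with a larger power of the logarithm, together with many other sets.

The closure under tasks and budgets is needed for the converse. For $\mathcal X$ alone, a sharp threshold is necessary for a large gain but not sufficient, as an example in Section 2.4 shows.

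### 1.3 Related Works

The closest work is Maiti et al. (2026). We use their fixed-design rate, their union of balls and their norm estimator. Our prior is a variant of the one in their fixed-design lower bound. Meisami (2026) answered another of their questions, on estimating the optimal value. Gaussian-width designs were developed by Katz-Samuels et al. (2020), and Chandak et al. (2026) give Gaussian-width bounds in the presence of offline data. Minimax bounds for particular sets appear in Even-Dar et al. (2002), Shamir (2015) and Chen et al. (2024). For adaptivity in recovery problems, see Arias-Castro et al. (2013) and Kacham and Woodruff (2023).

Several ingredients come from other fields. The value of information is classical (Raiffa and Schlaifer, 1961), and Frazier and Powell (2010) study how its non-concavity affects the allocation of measurements. Replacing a budget by a price is the Lagrangian relaxation familiar from Whittle (1988). Our converse construction resembles the Amemiya formula for Orlicz norms. Onn and Rothblum (2004) used the number of edge directions as a complexity parameter in optimization. Our estimate for such polytopes is in the spirit of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015).

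## 2 Results on Sharpness and Adaptivity

Section 2.1 derives a threshold from a large gain. Section 2.2 bounds the sharpness of structured sets. Section 2.3 handles tasks and budgets, and Section 2.4 proves the converse. The standard probabilistic facts (A1)–(A4) are stated in Appendix A.

We first record three elementary properties.

* The function $V$ is convex, nonnegative and zero at the origin, hence nondecreasing. Its Lipschitz constant is at most $\mathbb Eh(\xi)\le R/2$. Consequently $1\le S_k\le k$.
* Translating the set or taking its convex hull does not change $V$ or $R$. Since $h_{L\mathcal X}(\theta)=h_{\mathcal X}(L^\top\theta)$, linear maps cannot increase $S_k$.
* For a product of sets, $V$ and $R$ are the sums of their values on the factors, whatever the dependence between the blocks of $\xi$. If (1) holds for the product, it holds for some factor with $R>0$. Hence $S_k(\mathcal X^m)\le S_k(\mathcal X)$.

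### 2.1 A Large Gain Forces a Sharp Threshold

A successful algorithm provides a design under which every pairwise comparison has small variance.

**Lemma 1.** *Suppose an $(\varepsilon,1/20)$-PAC algorithm uses $T$ samples. Then some distribution $\lambda$ has $A=A(\lambda)\succ0$ and*
$$d\ \le\ \rho^2:=\max_{x,x'\in\mathcal X}\|x-x'\|_{A^{-1}}^2\ \le\ 25\varepsilon^2T.$$

*Proof.* Let $\lambda_0$ be the law of the arm pulled at a uniformly random round when $\theta=0$. Let $\lambda$ be an equal mixture of $\lambda_0$ and any nonsingular design. Its mean $\bar x$ satisfies $\bar x\bar x^\top\preceq A$. Averaging over independent $x,x'\sim\lambda$ gives $\rho^2\ge2d-2\|\bar x\|_{A^{-1}}^2\ge d$.

Take a pair attaining $\rho$ and put $\theta=3\varepsilon A^{-1}(x-x')/\rho^2$. Then $\operatorname{osc}(\theta)\ge3\varepsilon$, so no arm is $\varepsilon$-best for both $\theta$ and $-\theta$. The laws $\mathbb P_{\pm\theta}$ of the transcript are therefore at total variation distance at least $0.9$. Moreover,
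$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\theta})=\tfrac T2\,\theta^\top A(\lambda_0)\theta\le9\varepsilon^2T/\rho^2.$$
Pinsker's inequality and the triangle inequality give $0.81\le18\varepsilon^2T/\rho^2$. ∎

**Proposition 2.** *Suppose some algorithm on $\mathcal X$ has gain at least $g$. Let $0<\alpha\le1/100$ satisfy $\alpha^3g\ge25$. Then there is a pair $(\mu,\xi)$ with*
$$R\le5,\qquad V(1)\le12\alpha,\qquad V(1+100\alpha)\ge96\alpha,\tag{2}$$
*and*
$$\operatorname{Var}\langle x-x',\xi\rangle\le\frac{25}{\alpha g}\qquad\text{for all }x,x'\in\mathcal X.\tag{3}$$

*Proof.* Let the algorithm have accuracy $\varepsilon$ and use $T$ samples. Set
$$W=\varepsilon/\alpha,\qquad T_0=w(\mathcal X)^2/W^2\ge\alpha^2gT.$$
Let $\lambda_1$ attain $w(\mathcal X)$ within a factor $1+\alpha$, and let $\lambda_2$ be given by Lemma 1. Draw $\theta\sim\mathcal N(0,\Sigma_0)$, where
$$\Sigma_0^{-1}=T_0A(\lambda_1)+\alpha T_0A(\lambda_2).$$
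By (A1), $\mathbb E\operatorname{osc}(\theta)\le2W+2\varepsilon$. Lemma 1 gives
$$\max_{x,x'}\|x-x'\|_{\Sigma_0}^2\le\frac{25\varepsilon^2}{\alpha^3g}\le\varepsilon^2.\tag{4}$$

Run the algorithm twice, negating all rewards in the second run. The outputs $\hat x_+$ and $\hat x_-$ are its answers for $\theta$ and $-\theta$. Let $\mathcal F$ be generated by both transcripts, including the random seeds. By (A3), the posterior is $\mathcal N(\mu,\Sigma)$ with $\Sigma^{-1}=\Sigma_0^{-1}+\sum_tx_tx_t^\top$.

*The posterior remains wide.* Since $2T\le\alpha T_0$, every realization of $\Sigma^{-1}$ has the form $T'A(\lambda)$ with $T'\le(1+2\alpha)T_0$. The definition of $w(\mathcal X)$ therefore gives, for $\xi\sim\mathcal N(0,\Sigma)$,
$$\mathbb E\operatorname{osc}(\xi)\ge\frac{2W}{\sqrt{1+2\alpha}}\ge2W-2\varepsilon.\tag{5}$$
The same bound holds for $\mathbb E\operatorname{osc}(\theta)$.

*Further information has little value.* By (4) and (A2), $\operatorname{Var}\operatorname{osc}(\theta)\le\varepsilon^2$. Also, given $\mathcal F$, the variable $\langle\hat x_+-\hat x_-,\theta-\mu\rangle$ is centered with variance at most $\varepsilon^2$. By Chebyshev's inequality, each of the following fails with probability at most $1/4$:
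$$\begin{aligned}
\operatorname{osc}(\theta)&\ge2W-4\varepsilon,\\
\langle\hat x_+-\hat x_-,\theta-\mu\rangle&\le2\varepsilon,\\
\mathbb E[\operatorname{osc}(\theta)\mid\mathcal F]&\le2W+4\varepsilon.
\end{aligned}$$
With probability at least $0.9$ both runs succeed, and then $\langle\hat x_+-\hat x_-,\theta\rangle\ge\operatorname{osc}(\theta)-2\varepsilon$. All four events thus hold together with positive probability. Fix such an outcome. Its posterior satisfies
$$\operatorname{osc}(\mu)\ge2W-8\varepsilon,\qquad \mathbb E\operatorname{osc}(\mu+\xi)\le2W+4\varepsilon.\tag{6}$$

*The threshold.* Divide $\mu$ and $\xi$ by $W$. Then (3) follows from (4) and $\Sigma\preceq\Sigma_0$. Because $\xi$ is symmetric and $\operatorname{osc}$ is a seminorm,
$$\mathbb E\operatorname{osc}(\mu+s\xi)\ge\max\{\operatorname{osc}(\mu),\ s\,\mathbb E\operatorname{osc}(\xi)\}.$$
At $s=1$, this and (6) show that both terms of $R$ are at most $2+4\alpha$.

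Let $V_+$ and $V_-$ be the values of information for $(\mu,\xi)$ and $(-\mu,-\xi)$. Their sum is $\mathbb E\operatorname{osc}(\mu+s\xi)-\operatorname{osc}(\mu)$. At $s=1$ the sum is at most $12\alpha$, by (6). At $s=1+100\alpha\le2$, by (5), it is at least
$$s(2-2\alpha)-(2+4\alpha)\ge192\alpha.$$
Both functions are nonnegative, so one of the two pairs satisfies (2). ∎

For an algorithm with gain $g$, Lemma 1 gives $g\le25w(\mathcal X)^2/d\le25d$. Take $\alpha=(25/g)^{1/3}\ge1/d$. If $\alpha>1/100$, then $g$ is bounded by a constant. Otherwise (2) implies (1) with $k=d$ and $n=1/(100\alpha)$. This proves our first theorem.

**Theorem 3.** *For every action set, $\operatorname{gain}(\mathcal X)\le C\,S_d(\mathcal X)^3$.*

### 2.2 Structured Sets Without Sharp Thresholds

Say that $\mathcal X$ has *edge complexity at most $M$* if $h_{\mathcal X}=\mathbb E\,h_K$ for a random polytope $K$ whose edges have at most $M\ge1$ distinct directions. The directions may depend on $K$. The basic case is $K=\operatorname{conv}\mathcal X$.

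**Theorem 4.** *If $\mathcal X$ has edge complexity at most $M$, then $S_k(\mathcal X)\le C\log(Mk)$.*

*Proof.* Put $\Lambda=2\log(Mk)+2$. We show that for all $(\mu,\xi)$ and all $n\ge\Lambda$,
$$V(1+1/n)-V(1)\le\frac{3(\Lambda+1)}n\Big(V(1)+\frac Rk\Big).\tag{7}$$
This rules out (1) for $n>3(\Lambda+1)$.

Inequality (7) is linear in $h$ and continuous in the covariance of $\xi$. We may therefore assume that $h=h_K$ for a single polytope and that $\xi$ is nondegenerate. After a linear change of coordinates, $\xi$ is standard Gaussian.

Write $\omega=\mathbb Eh(\xi)$ and $F(\mu,s)=\mathbb Eh(\mu+s\xi)$. Comparing $K$ with any two of its points gives $\operatorname{diam}K\le\sqrt{2\pi}\,\omega$.

The gradient of $h$ is piecewise constant. Across the normal cone of an edge $[x,x']$ with unit direction $v$, it jumps by $x-x'$. That edge contributes $|x-x'|\,vv^\top$, times surface measure on its normal cone, to the distributional Hessian of $h$. The normal cones of all edges parallel to $v$ lie in the hyperplane $v^\perp$ and have disjoint relative interiors. Convolving with the density of $s\xi$ therefore gives
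$$s\,\nabla_\mu^2F(\mu,s)=\sum_v\pi_v\,vv^\top,\qquad 0\le\pi_v\le\omega\,e^{-u_v^2/2},\qquad u_v=\langle v,\mu\rangle/s,$$
with at most $M$ terms.

The heat equation gives $\partial_sF=s\operatorname{tr}\nabla_\mu^2F$. The identity $F(\mu,s)=sF(\mu/s,1)$ gives $s^2\partial_s^2F=\mu^\top(\nabla_\mu^2F)\mu$. Hence
$$V'(s)=\sum_v\pi_v,\qquad sV''(s)=\sum_v\pi_vu_v^2.$$
The terms with $u_v^2>\Lambda$ contribute at most $M\omega\Lambda e^{-\Lambda/2}\le\Lambda R/k$ to the second sum. Thus $\phi=V'+R/k$ satisfies $s\phi'\le\Lambda\phi$, so $\phi(s)/s^\Lambda$ is nonincreasing. It follows that
$$V(1)+\frac Rk=\int_0^1\phi\ge\frac{\phi(1)}{\Lambda+1},\qquad V(1+1/n)-V(1)\le\frac{(1+1/n)^\Lambda}{n}\,\phi(1).$$
Together these give (7). ∎

| Set | Edge complexity at most | Reason |
|---|---|---|
| Any $N$ arms | $N^2$ | An edge joins two arms |
| Hypercubes, Euclidean balls, all zonoids | $1$ | Averages of segments |
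| $m$-sets, multi-task MAB, matroid and polymatroid bases in $\mathbb R^N$ | $N^2$ | Edges are parallel to $e_i-e_j$ (Topkis, 1984) |
| The $\ell_p$ ball in $\mathbb R^N$, $1\le p\le\infty$ | $N^2$ | See below |

*Table 1: Sets of logarithmic sharpness.*

For the last row, let $q\in(1,\infty)$ be the conjugate exponent. Take independent positive variables with $\mathbb P(Z_i\le z)=\exp(-z^{-q})$. Then $\max_iZ_i|\theta_i|$ has the law of $\|\theta\|_qZ_1$, and $\mathbb EZ_1<\infty$. So the $\ell_p$ ball is an average of weighted cross-polytopes. The two endpoint cases are the cross-polytope and the cube.

Combine Theorems 3 and 4 with the fixed-design upper bound and the universal lower bound $\Omega(d\log(1/\delta)/\varepsilon^2)$ of Maiti et al. (2026, Theorems 1 and 2). We obtain the following.

**Corollary 5.** *Let $\mathcal X\subset\mathbb R^d$ be a linear image of a set of edge complexity at most $M$, and let $\delta\le1/20$. The adaptive minimax sample complexity lies between*
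$$\frac c{\varepsilon^2}\Big(\frac{w(\mathcal X)^2}{\log^3(Md)}+d\log\frac1\delta\Big)\qquad\text{and}\qquad\frac C{\varepsilon^2}\Big(w(\mathcal X)^2+d\log\frac1\delta\Big).$$

### 2.3 Adding Tasks and a Budget

We now show that a large gain on any member of $\mathcal B_k(\mathcal X)$ can be traced back to a threshold of $\mathcal X$.

**Theorem 6.** *For every $\mathcal X$ and $k\ge2$,*
$$\min\{G_k(\mathcal X),k\}\le C\,S_{k^2}(\mathcal X)^3\log k.$$

*Proof.* Suppose an algorithm on $L(P)\in\mathcal B_k(\mathcal X)$ has gain at least $g$, where $g\le k$. Put
$$\alpha=\Big(\frac{250\log k}{g}\Big)^{1/3}\ge\frac1k.$$
If $\alpha>1/100$, then $g\le C\log k$. Otherwise, apply Proposition 2 and pull the resulting pair back by $L^\top$. This gives $(\mu,\xi)$ satisfying (2) and (3) for the set $P$. It suffices to show that $S_{k^2}(Q)\ge1/(100\alpha)$.

Translate a point of zero cost to the origin. Then $\operatorname{cost}(x)=\langle\gamma,x\rangle$ for some $\gamma$, and $Q\subseteq kP$. By (3), $\operatorname{Var}\langle x,\xi\rangle\le\tau^2$ on $P$, where $\tau^2=\alpha^2/(10\log k)$.

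*Choosing a price.* For $\beta\ge0$, let
$$H(\beta)=\max\{\langle x,\mu+\xi\rangle:x\in Q,\ \langle\gamma,x\rangle\le\beta\},\qquad \bar H(\beta)=\mathbb EH(\beta).$$
The function $\bar H$ is concave, nondecreasing and nonnegative, with $\bar H(1)\le R\le5$. It therefore has a supergradient $t_0\in[0,5]$ at $1$. Set $t=t_0+\alpha\le6$ and define
$$f(s)=\mathbb Eh_P(\mu+s\xi),\qquad \tilde f(s)=t+\mathbb Eh_Q(\mu-t\gamma+s\xi).$$
Since $t\ge0$ and costs on $P$ are at most one, $\tilde f\ge f$. We claim that
$$\tilde f(1)\le f(1)+9\alpha.\tag{8}$$

Put $Z_\beta=(H(\beta)-\bar H(\beta))/(1+\beta)$. If $x\in Q$ costs at most $\beta$, then $x/(1+\beta)\in P$. So (A2) gives
$$\mathbb E\max\{Z_\beta-\alpha,0\}\le\frac{\tau^2}{\alpha}e^{-\alpha^2/(2\tau^2)}\le\alpha k^{-5}.$$
For any $x\in Q$, round its cost up to a multiple $\beta\in[0,k]$ of $1/k$. The supergradient inequality gives
$$\begin{aligned}
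t+\langle x,\mu-t\gamma+\xi\rangle&\le H(\beta)+t(1-\beta)+6\alpha\\
&\le\bar H(1)+(1+\beta)(Z_\beta-\alpha)+8\alpha.
\end{aligned}$$
There are $k^2+1$ possible values of $\beta$, and $(k^2+1)(k+1)k^{-5}\le1$. Maximizing over $x$ and taking expectations proves (8).

*Transferring the threshold.* The value of information on $Q$ for the pair $(\mu-t\gamma,\xi)$ is $\tilde V(s)=\tilde f(s)-\tilde f(0)$. From (2), (8) and $\tilde f\ge f$,
$$\tilde V(1)\le21\alpha,\qquad \tilde V(1+100\alpha)-\tilde V(1)\ge75\alpha.$$
Since $Q\subseteq kP$ and $\operatorname{osc}_Q(\gamma)\le k$, the reward scale of this pair is $\tilde R\le5k+6k$. Therefore
$$\tilde V(1+100\alpha)\ge2\tilde V(1)+54\alpha\ge2\tilde V(1)+\tilde R/k^2.$$
Hence $S_{k^2}(\mathcal X)\ge S_{k^2}(Q)\ge1/(100\alpha)$. ∎

### 2.4 A Sharp Threshold Yields a Polynomial-Factor Improvement

The convex hull of $p$ mutually orthogonal balls of dimension $p$ is
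$$U_p=\Big\{(z_1,\dots,z_p)\in(\mathbb R^p)^p:\ \sum_j|z_j|\le1\Big\}.$$

**Intuition.** Consider the cone with base the unit ball of $\mathbb R^{d-1}$ and apex $e_d$. Take $\mu=e_d$, and let $\xi$ be isotropic in the base with $\mathbb E|\xi|^2=1$. Then $V(s)=\mathbb E\max\{s|\xi|-1,0\}$. Concentration of $|\xi|$ gives $S_d\ge c\sqrt d$.

The cone itself has bounded gain: its base already requires $\Omega(d^2/\varepsilon^2)$ samples (Chen et al., 2024; Maiti et al., 2026), and $w\le d$. Now take many cones, charge each task $1-x_d$ for leaving the apex, and impose a total budget of one. The projection onto the bases is the convex hull of a union of balls. We show that every sharp threshold can play the role of this cone.

**Proposition 7.** *Suppose (1) holds for some $(\mu,\xi)$ with $R>0$. For every integer $p$ with $2\le p\le n/3$, there is a set $\mathcal Y\in\mathcal B_k(\mathcal X)$, built from $O(p^4k^2)$ tasks, such that*
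$$U_p\subseteq\mathcal Y\subseteq\Big(1+\frac{p+1}n\Big)U_p.$$

*Proof.* Normalize $R=1$ and write $K=\operatorname{conv}\mathcal X$. Let $x_0$ be optimal for $\mu$, and put $a(x)=\langle x_0-x,\mu\rangle$, which lies in $[0,1]$ on $K$. The regret of $x_0$ at the reward vector $\mu+y$ is
$$\Psi(y)=\max_{x\in K}\{\langle x-x_0,y\rangle-a(x)\}.$$

*Making the threshold round.* Let $\Xi$ be a matrix whose $p+1$ columns $\xi_l$ are independent copies of $\xi$. Then $\mathbb E\Psi(\Xi v)=V(|v|)$. The function $v\mapsto\Psi(\Xi v)$ vanishes at zero and has Lipschitz constant at most $\sum_l\operatorname{osc}(\xi_l)$. By (A2), this constant has second moment $O(p^2)$.

By (A4), there are $N=O(p^3k^2)$ matrices $\Xi_i$ such that
$$\bar\Psi(v)=\frac1N\sum_{i=1}^N\Psi(\Xi_iv)$$
is within $1/(3k)$ of $V(|v|)$ for all $|v|\le2$. With $b=V(1)+1/(3k)$, condition (1) gives
$$\bar\Psi(v)\le b\quad\text{if }|v|\le1,\qquad \bar\Psi(v)\ge2b\quad\text{if }|v|=1+1/n.\tag{9}$$
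Restrict $v$ to a $p$-dimensional subspace on which $\sum_i\langle x_0,\Xi_iv\rangle=0$. Identify this subspace isometrically with $\mathbb R^p$, and keep the notation $\Xi_i$ for the restricted maps.

For $\mathbf x=(x_1,\dots,x_N)\in K^N$, define
$$z(\mathbf x)=\frac1N\sum_i\Xi_i^\top x_i,\qquad \bar a(\mathbf x)=\frac1N\sum_ia(x_i).$$
Both vanish at $\mathbf x_0=(x_0,\dots,x_0)$, and $\bar\Psi(v)=\max_{\mathbf x}\{\langle z(\mathbf x),v\rangle-\bar a(\mathbf x)\}$.

*Extracting a cone.* The first part of (9) says that
$$|z(\mathbf x)|\le\bar a(\mathbf x)+b\qquad\text{for all }\mathbf x.\tag{10}$$
By the second part, for each unit vector $u$ there is a point $\mathbf x$ with
$$(1+1/n)\langle z,u\rangle\ge\bar a+2b\ge\langle z,u\rangle+b.$$
At this point $\langle z,u\rangle\ge nb$ and $\bar a\le(1+1/n)\langle z,u\rangle$. Moving toward $\mathbf x_0$, we reach a point with $\langle z,u\rangle=nb$ and $\bar a\le(n+1)b$. Since $u$ was arbitrary, the compact convex set
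$$\{z(\mathbf x):\bar a(\mathbf x)\le(n+1)b\}$$
contains the ball of radius $nb$.

*Sharing the budget.* Take $p$ groups of $N$ tasks and define
$$\mathcal Y=\Big\{\frac1{nb}\big(z(\mathbf x^1),\dots,z(\mathbf x^p)\big):\ \mathbf x^j\in K^N,\ \sum_j\bar a(\mathbf x^j)\le(n+1)b\Big\}.$$
The ratio of the largest cost to the budget is at most $3kp/(n+1)\le k$, so $\mathcal Y\in\mathcal B_k(\mathcal X)$. Spending the whole budget on one group shows that $\mathcal Y$ contains the unit ball of each block. By convexity it contains $U_p$. Summing (10) over the groups gives the other inclusion. ∎

Section 3 shows that a convex set between $U_p$ and $(1+(10p)^{-3})U_p$ has gain at least $cp/\log p$. When $S_k(\mathcal X)$ exceeds a large constant, choose $n\ge S_k(\mathcal X)/2$ satisfying (1), and take $p=\lfloor(n/2000)^{1/4}\rfloor$. Then $(p+1)/n\le(10p)^{-3}$, so Proposition 7 produces such a set. When $S_k(\mathcal X)$ is smaller, use $G_k(\mathcal X)\ge c$. Together with Theorem 6, this proves the characterization.

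**Theorem 8 (main theorem).** *For every action set $\mathcal X$ and every integer $k\ge2$,*
$$G_k(\mathcal X)\ge\frac{c\,S_k(\mathcal X)^{1/4}}{\log(2S_k(\mathcal X))},\qquad \min\{G_k(\mathcal X),k\}\le C\,S_{k^2}(\mathcal X)^3\log k.$$
*Consequently, for any sequence of action sets $\mathcal X_d\subset\mathbb R^d$:*

1. *$G_{d^a}(\mathcal X_d)$ is polylogarithmic in $d$ for every fixed integer $a\ge1$ if and only if the same holds for $S_{d^a}(\mathcal X_d)$.*
2. *$G_{d^a}(\mathcal X_d)\ge d^{\Omega(1)}$ for some fixed integer $a\ge1$ if and only if the same holds for $S_{d^a}(\mathcal X_d)$.*

It remains to supply the algorithm used in this proof.

## 3 An Algorithm for Perturbed Unions of Balls

We use the norm estimator of Maiti et al. (2026, Theorem 8). With $O(p\log(1/\delta))$ pulls from the unit ball of $\mathbb R^p$, it estimates the Euclidean norm of the reward vector within $1$, with probability at least $1-\delta$.

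Their identification algorithm does not directly apply to a perturbation of $U_p$. The reward vector is unbounded, so a small perturbation of the set can change the optimal value by an arbitrary amount. We add a second decision rule for large reward vectors.

**Proposition 9.** *Let $p\ge2$, $r=10p$ and $\eta=r^{-3}$. If $\mathcal Y$ is compact and convex with $U_p\subseteq\mathcal Y\subseteq(1+\eta)U_p$, then $\operatorname{gain}(\mathcal Y)\ge cp/\log p$.*

Write $\theta=(\theta_1,\dots,\theta_p)$ in blocks.

**Algorithm 1.**

1. For each block $j$, compute an estimate $\hat\rho_j$ of $|\theta_j|$ with accuracy $1$ and failure probability $1/(100p)$. Let $J$ maximize $\hat\rho_j$.
2. If $\hat\rho_J\le1/\eta$, pull each coordinate vector of block $J$ exactly $p$ times. Output the unit vector in that block pointing along the empirical mean.
3. Otherwise, pull each of the $p^2$ coordinate vectors once, obtaining $\tilde\theta$. Choose $\bar\theta$ with $|\bar\theta-\tilde\theta|\le r$ and $\big||\bar\theta_j|-\hat\rho_j\big|\le1$ for all $j$. Output a maximizer of $\langle y,\bar\theta\rangle$ over $\mathcal Y$. If no such $\bar\theta$ exists, output any arm.

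*Proof of Proposition 9.* The algorithm uses $O(p^2\log p)$ samples. With probability at least $0.98$, all norm estimates are accurate and the vector estimate has error at most $10$ in step 2, or at most $r$ in step 3. The latter bounds follow from Markov's inequality for the squared error. We work on this event.

**Small reward vectors.** In step 2, $\max_j|\theta_j|\le1/\eta+1$. Therefore
$$h_{\mathcal Y}(\theta)\le\max_j|\theta_j|+2\le|\theta_J|+4.$$
The output has value at least $|\theta_J|-20$, so its regret is at most $24$.

**Large reward vectors.** In step 3, $\theta$ itself satisfies the constraints, so $\bar\theta$ exists. Put
$$\Delta=\theta-\bar\theta,\qquad \nu=(\theta+\bar\theta)/2,\qquad \rho=\max_j|\nu_j|.$$
Then $|\Delta|\le2r$ and $\rho\ge1/\eta-1-r\ge1/(2\eta)$. The block norms of $\theta$ and $\bar\theta$ differ by at most $2$, so
$$|\langle\nu_j,\Delta_j\rangle|=\tfrac12\big||\theta_j|^2-|\bar\theta_j|^2\big|\le2\rho+2r\le3\rho.\tag{11}$$

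Let $y\in\mathcal Y$ be optimal for either $\theta$ or $\bar\theta$. Since $\sum_j|y_j|\le1+\eta\le2$ throughout $\mathcal Y$, we have $\langle y,\nu\rangle\ge h_{\mathcal Y}(\nu)-4r\ge\rho-4r$. Set $y_j'=|y_j|\nu_j/\rho$. Then
$$|y_j-y_j'|^2\le2|y_j|\big(|y_j|-\langle y_j,\nu_j\rangle/\rho\big).$$
By the Cauchy–Schwarz inequality,
$$\sum_j|y_j-y_j'|\le2\sqrt{\eta+4r/\rho}\le6\sqrt{r\eta}=6/r.$$
Together with (11), this gives $|\langle y,\Delta\rangle|\le6+12$. If $y_*$ is optimal and $\hat y$ is the output, then
$$\langle y_*-\hat y,\theta\rangle\le\langle y_*-\hat y,\Delta\rangle\le36.$$

Repeating each pull $36^2$ times simulates a pull with reward vector $36\theta$. We thus obtain a $(1,1/20)$-PAC algorithm with $O(p^2\log p)$ samples.

**Comparison with fixed designs.** Let $A=A(\lambda)\succ0$ be a design on $\mathcal Y$. Since $\operatorname{tr}A\le4$, some diagonal block has $\operatorname{tr}A_{jj}\le4/p$. We have $(A^{-1})_{jj}\succeq A_{jj}^{-1}$, and the latter matrix has trace at least $p^3/4$.

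A centered Gaussian vector $\zeta$ satisfies $\mathbb E|\zeta|\ge\sqrt{(2/\pi)\,\mathbb E|\zeta|^2}$, by Jensen's inequality applied to its absolute coordinates. Since $h_{\mathcal Y}(\theta)\ge|\theta_j|$, it follows that $w(\mathcal Y)^2\ge p^3/(2\pi)$. Dividing by the sample count proves the proposition. ∎

## 4 Conclusion and Future Works

A large gain from adaptivity requires a sharp threshold in the value of information. Conversely, every sharp threshold produces a large gain once tasks can share a budget. Few edge directions rule out such thresholds, which gives a common explanation for the logarithmic examples of Maiti et al.

The exponents $3$ and $1/4$ in Theorem 8 do not match. It is also open whether a polytope with $M$ edge directions always has gain $O(\log M)$, the order attained by the canonical basis. Finally, one would like to know which additional conditions make a sharp threshold sufficient for a polynomial gain on $\mathcal X$ itself.

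## Appendix A. Technical Lemmas

**(A1) Gaussian comparison.** If $\Sigma\preceq\Sigma'$ and $f$ is convex and Lipschitz, then $\mathbb E_{\mathcal N(0,\Sigma)}f\le\mathbb E_{\mathcal N(0,\Sigma')}f$. This follows by adding independent noise of covariance $\Sigma'-\Sigma$ and applying Jensen's inequality.

**(A2) Gaussian concentration** (Boucheron et al., 2013, Theorems 3.20 and 5.6). Let $Z$ be a finite supremum of affine functions of a Gaussian vector, each with variance at most $\tau^2$. Then
$$\operatorname{Var}Z\le\tau^2,\qquad \mathbb P(Z\ge\mathbb EZ+u)\le e^{-u^2/(2\tau^2)}\quad(u\ge0).$$
For $Z=\operatorname{osc}(\xi)$ one can take $\tau=\sqrt{\pi/2}\,\mathbb EZ$. Hence $\mathbb E\operatorname{osc}(\xi)^2\le3(\mathbb E\operatorname{osc}(\xi))^2$.

**(A3) Conjugacy under adaptive sampling.** Under the prior $\mathcal N(0,\Sigma_0)$, the posterior after pulls $x_t$ with rewards $y_t$ is Gaussian. Its covariance is $\Sigma=(\Sigma_0^{-1}+\sum_tx_tx_t^\top)^{-1}$ and its mean is $\Sigma\sum_tx_ty_t$. This holds for adaptive pulls because the sampling rule contributes a factor to the likelihood that does not depend on $\theta$.

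**(A4) Uniform averages** (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Let $f_1,\dots,f_N$ be i.i.d. random functions on $\mathbb R^q$ that vanish at zero and have Lipschitz constants $\ell_i$. Then
$$\mathbb E\sup_{|v|\le2}\Big|\frac1N\sum_if_i(v)-\mathbb Ef_1(v)\Big|\le C\sqrt{\frac{q\,\mathbb E\ell_1^2}{N}}.$$
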